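# Quantitative stability and the complexity of empirical programs with probabilistic constraints in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the distribution in a joint probabilistic constraint with $s$ random right-hand sides by an empirical measure gives a nonconvex program which is NP-hard in the worst case. We study its complexity for $n$ independent observations when $s$ is part of the input. We assume that the true program is uniformly Hölder stable, that its distribution function is smooth with positive partial derivatives near the solution, and that the off-diagonal blocks of its Hessian there are close to matrices of bounded rank. Suppose also that the costs are convex and link only consecutive variables, and that $n$ exceeds a polynomial in $s$ and a condition number. Then, with high probability, an exact global solution of the empirical program is computed in polynomial time from a rough solution of the true one. For positive linear costs and nondegenerate normal data no starting point is needed. There the result covers independent components at all levels $p\ge1/2$, and arbitrary correlations bounded away from $\pm1$ at levels sufficiently close to one. The condition on the costs cannot be dropped: over general polytopes, chosen before the sample is drawn, the problem is NP-hard under randomized reductions even for samples from the uniform distribution on a cube.

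**Keywords:** stochastic programming, probabilistic constraints, empirical measures, quantitative stability, average-case complexity, dynamic programming

**AMS subject classifications:** 90C15, 90C31, 90C60, 90C39

## 1 Introduction

Many planning problems ask for a supply $y\in\mathbb R^s$ which covers a random demand $\xi$ in all $s$ periods with a prescribed probability $p\in(0,1)$. If $\xi$ has distribution $\mu$ and distribution function $F_\mu$, this leads to the program

$$\mathbf P(\mu)\qquad \min\{g(y)\mid F_\mu(y)\ge p\}.\tag{1}$$

Deterministic constraints are included by allowing $g=+\infty$. The model $\min\{g_0(x)\mid x\in X,\ F_\mu(Ax)\ge p\}$ takes this form with $g(y)=\min\{g_0(x)\mid x\in X,\ Ax=y\}$. In practice $\mu$ is often replaced by the empirical measure $\mu_n$ of $n$ independent observations. The program $\mathbf P(\mu_n)$ is nonconvex even if $\mathbf P(\mu)$ is convex.

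Henrion and Römisch [8], [9] showed that metric regularity and quadratic growth make the solutions of (1) Hölder stable with rate $1/2$, and deduced that the solutions of $\mathbf P(\mu_n)$ converge. Whether these solutions can be computed is another matter. Luedtke, Ahmed and Nemhauser [13] proved that $\mathbf P(\mu_n)$ is NP-hard already for $g(y)=y_1+\dots+y_s$. Exact methods rest on $p$-efficient points [5] or on branch-and-cut [13], [17], and have no polynomial bound. Geometric algorithms such as that of [15] are polynomial only in fixed dimension.

The scenarios in the hardness proof are specially constructed, so it says nothing about a typical sample. The average-case results for integer programs in [1], [6] concern other models, with independent random coefficients. The general theme that large samples can make NP-hard problems tractable appears in [19]. For $\mathbf P(\mu_n)$ with independent observations and growing $s$, we know of no earlier polynomial exact algorithm and no earlier hardness result.

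This paper provides one of each. Theorem 3.4 gives a polynomial algorithm which finds an exact global solution with high probability. It needs the following:

- local smoothness and uniform Hölder stability of $\mathbf P(\mu)$;
- convex costs with chain structure;
- a bounded-rank condition on the Hessian of $F_\mu$;
- a polynomially large sample and a rough starting point.

Theorem 5.2 shows that, without the chain structure, the problem is NP-hard under randomized reductions although all other conditions hold. Thus sampling can turn a well-conditioned convex program into an intractable one.

The algorithm combines two facts. On a cube of side $\delta$, the empirical distribution function is a separable function plus a quadratic form, up to a small error. Moreover, an error of this size moves the solution of $\mathbf P(\mu_n)$ by at most $\delta/4$. So an approximate solution of the structured model allows us to halve the cube. In the end the cube is so small that the problem is exactly separable.

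Section 2 proves the stability statement, and Section 3 describes the algorithm. Section 4 gives verifiable conditions for convex programs, hidden Markov models and normal distributions. Section 5 contains the hardness proof.

The results have limits. The polynomials have large degree, and the algorithm gives no certificate of optimality. The hard polytopes depend on $n$, though not on the sample. We do not know whether the rank condition is necessary.

## 2 Quantitative stability at empirical measures

Let $s\ge2$, and let $g$ be lower semicontinuous with nonempty bounded domain. We write $F=F_\mu$, $F_n=F_{\mu_n}$ and $\mathbf 1=(1,\dots,1)$. Norms, balls and diameters refer to the maximum norm unless stated otherwise.

To break ties, we write $y\prec y'$ if $(g(y),y_1,\dots,y_s)$ is lexicographically smaller than $(g(y'),y_1',\dots,y_s')$. Every closed set which meets $\operatorname{dom}g$ has a least element. The least feasible point of $\mathbf P(\mu_n)$ is a global solution and is denoted by $\hat y$. Put

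$$\varphi(q)=\min\{g(y)\mid F(y)\ge q\},$$
$$D(q,\eta)=\{y\mid F(y)\ge q-\eta,\ g(y)\le\varphi(q+\eta)\},\qquad S(\eta)=\{y\preceq\hat y\mid F_n(y)\ge p-\eta\}.$$

Let $y^*$ solve $\mathbf P(\mu)$. Fix constants $\Lambda\ge\kappa\ge2$ and $a,\gamma\in[1/\Lambda,1]$. Let $B$ and $B'$ be the closed balls around $y^*$ with radii $1/\Lambda$ and $1/(2\Lambda)$. In Sections 2 and 3 we assume:

**(A1)** $F$ is of class $C^3$ on $B$. Its partial derivatives of orders one to three are bounded there by $\Lambda$, and $a\le\partial_iF\le\kappa a$ on $B$ for all $i$.

**(A2)** If $\eta\ge0$ and $|q-p|+\eta\le1/\Lambda$, then $\varphi(q+\eta)<\infty$ and $\operatorname{diam}D(q,\eta)\le(\eta/\gamma)^{1/2}$.

Condition (A2) expresses Hölder stability with rate $1/2$, uniformly for levels near $p$. The number $\Lambda$ serves as a condition number. Given a failure probability $\beta\in(0,1/2]$, we put

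$$\varepsilon=c_0\gamma\Big(\frac{\beta}{s\kappa\log n}\Big)^6,\qquad\delta_0=\frac{\varepsilon}{100s\Lambda},\qquad\text{and assume}\quad n\ge(s\Lambda/\beta)^{c_1}.\tag{2}$$

Here $c_0$ is a small absolute constant. The letter $C$ denotes absolute constants, and $\Pi$ denotes quantities bounded by $(s\Lambda\beta^{-1}\log n)^C$, such as $1/\varepsilon$ and $1/\delta_0$. The absolute constant $c_1$ is chosen after $c_0$, so large that every $\Pi$ below is at most $n^{1/1000}$. The probability space is assumed complete.

**Lemma 2.1** *With probability at least $1-1/n$, the estimate*

$$|\mu_n(R)-\mu(R)|\le C\Big(\sqrt{\frac{\mu(R)\,s\log n}{n}}+\frac{s\log n}{n}\Big)\tag{3}$$

*holds for all sets $R$ of the forms $\{z\le y\}$, $\{z\le y\}\setminus\{z\le\ell\}$ and $\{z\le y\mid z_i>\ell_i\text{ for at least two }i\}$, where $y,\ell\in\mathbb R^s$.*

**Proof:** These sets have at most $3(2n+1)^{2s}$ traces on $2n$ points. If a class has at most $M$ such traces, the relative deviation inequalities of Vapnik and Chervonenkis ([3], Theorem 5.1) give, with probability at least $1-2\vartheta$ and for all its members,

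$$|\mu_n(R)-\mu(R)|\le2\sqrt{\max\{\mu(R),\mu_n(R)\}\,n^{-1}\log(4M/\vartheta)}.$$

Take $\vartheta=1/(2n)$ and solve the quadratic inequality. □

Put $Z=F_n-F$. From (3) and (A1) we obtain

$$\sup|Z|\le\alpha:=C\sqrt{\frac{s\log n}{n}},\qquad|Z(y)-Z(y')|\le\omega(\delta):=Cs\sqrt{\frac{\kappa a\delta\log n}{n}}$$

for $y,y'\in B$ with $\|y-y'\|\le\delta$ and $\delta\ge n^{-1/2}$. Define $\tau>0$ by $4\omega(\tau)=\gamma\tau^2$. Then

$$n\tau^3=Cs^2\kappa a\gamma^{-2}\log n,\qquad n^{-0.34}\le\tau\le n^{-0.33}.\tag{4}$$

This is the cube root scale of Kim and Pollard [11]. Above it, the empirical program inherits the stability of the true one.

**Proposition 2.2** *If (3) holds, then $\hat y$ exists, $\|\hat y-y^*\|\le n^{-0.24}$, and*

$$\operatorname{diam}S(\eta)\le\max\{2(\eta/\gamma)^{1/2},\tau\}\qquad\text{for }0\le\eta\le\gamma/(4\Lambda^2).$$

**Proof:** A solution of the true program at level $p+\alpha$ is feasible for $\mathbf P(\mu_n)$. Hence $\hat y$ exists and lies in $D(p,\alpha)$. This set contains $y^*$, so (A2) gives the first estimate.

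Put $q=p-Z(\hat y)$. Then $S(\eta)\subseteq D(q,\eta+2\alpha)\subseteq D(p,\eta+3\alpha)\subseteq B$. Suppose that $S(\eta)\subseteq D(q,u)$ for some $u$ with $\max\{4\eta,\gamma\tau^2\}\le u\le\eta+2\alpha$. Since $\hat y\in D(q,u)$, we have

$$|Z-Z(\hat y)|\le\omega\big((u/\gamma)^{1/2}\big)\le u/4\quad\text{on }D(q,u).$$

A true solution at level $q+u/4$ lies in $D(q,u)$ and is therefore feasible for $\mathbf P(\mu_n)$. Thus every $y\in S(\eta)$ satisfies $g(y)\le\varphi(q+u/4)$ and $F(y)\ge q-\eta-u/4$. This shows $S(\eta)\subseteq D(q,u/2)$. We halve $u$ until $u<\max\{4\eta,\gamma\tau^2\}$ and apply (A2). □

Below the scale $\tau$, stability has to come from the randomness of the sample. The next statement is a tool of the same kind as the isolation lemmas of [16], [1] and the estimates for almost-minimizers in [4].

**Proposition 2.3** *Consider a sample of size $n$ or $n-1$, and let $N(y)$ be the number of its points $z$ with $z\le y$. For integers $k$ and $t\ge1$ put*

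$$T=\{y\in B'\cap\operatorname{dom}g\mid N(y)\ge k-t,\ \ N(y')<k\text{ for all }y'\in B'\text{ with }y'\prec y\}.$$

*Let $0<\rho\le1/(4\Lambda)$, and suppose that $\chi=t^2\log n/(na\rho)$ is smaller than a suitable absolute constant. Then for each $i$ there is a partition of $\mathbb R$ into intervals of length $\rho$ such that the number $X$ of intervals meeting $\{y_i\mid y\in T\}$ satisfies*

$$EX\le2,\qquad P(X\ge2)\le C\chi^{1/3}.$$

**Proof:** Let $W$ be the least point of $B'\cap\operatorname{dom}g$ with $N\ge k$, if there is one. Then $W\in T$.

Let $\ell$ be the lower corner of $B$, and put $\sigma=\rho\chi^{1/3}$. For an interval $I=(b,b+\rho]$ meeting the $i$-th projection of $B'$, put $I^+=(b-\sigma,b+\rho+\sigma]$ and

$$R_-=\{z\mid b-\sigma<z_i\le b,\ z_j\le\ell_j\ (j\ne i)\},$$
$$R_+=\{z\mid b+\rho<z_i\le b+\rho+\sigma,\ z_j\le\ell_j\ (j\ne i)\}.$$

By (A1), both sets have measure at least $a\sigma$.

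Replace the first $t$ sample points in $R_+$ by independent points with law $\mu(\cdot\mid R_-)$. For $y\in B'$, this raises $N(y)$ by $t$ if $y_i\in I$, and leaves it unchanged if $y_i\notin I^+$.

Suppose that some $y\in T$ has $y_i\in I$. After the exchange $W$ exists and $W\preceq y$. Either $W=y$, or $N(W)$ was smaller than $k$ before the exchange. In both cases $W_i\in I^+$.

We compare the laws of the unordered sample before and after the exchange. Let $N_\pm$ be the original numbers of points in $R_\pm$, with means $m_\pm\ge na\sigma/2=t^2\chi^{-2/3}(\log n)/2$. Given the numbers of points in $R_-$, in $R_+$ and in the remainder, the two laws agree. By the multinomial formula, the density of the new law with respect to the old one, evaluated at the exchanged sample, is

$$\prod_{h=1}^t\frac{N_-+h}{m_-}\cdot\frac{m_+}{N_++1-h}.$$

By Bernstein's inequality, $|N_\pm/m_\pm-1|\le C\chi^{1/3}/t$ outside an event of probability $n^{-3}$. In that case the exchange is possible and the product is at most $1+C\chi^{1/3}$. Therefore

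$$P(\exists y\in T:\ y_i\in I)\le(1+C\chi^{1/3})\,P(W\text{ exists},\ W_i\in I^+)+n^{-3}.$$

Sum over the at most $n$ relevant intervals of a partition, and average over its shifts. A given number lies on average in $1+2\sigma/\rho$ of the intervals $I^+$. Hence some shift gives

$$E\big[X-1_{\{W\text{ exists}\}}\big]\le C\chi^{1/3}.$$

The expression in brackets is nonnegative, and it is at least one if $X\ge2$. □

The error of the model in Section 3 on a cube of side $\delta$ will be

$$\Delta(\delta)=\varepsilon s^2\delta^2+n^{0.01}\big(\delta n^{-1/2}+n^{-1}\big).$$

The following theorem shows that such an error is harmless at every scale.

**Theorem 2.4** *Assume (A1), (A2) and (2). With probability at least $1-\beta$, the estimate (3) and the following statements hold.*

*(i) If $\delta\in\{4\delta_0,2\delta_0,\delta_0,\dots\}$ and $\delta>n^{-4/5}$, then every $y\in B'\cap S(7s\Delta(\delta))$ satisfies $\|y-\hat y\|\le\delta/4$.*

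*(ii) No sample point $z\le\hat y+n^{-4/5}\mathbf 1$ satisfies $|z_i-\hat y_i|\le n^{-4/5}$ for two different indices $i$.*

**Proof:** We bound the probability that (3) holds while (i) or (ii) fails.

(i) If $\delta\ge4\tau$, then (2) and (4) give $7s\Delta(\delta)\le\gamma\delta^2/64$, and Proposition 2.2 applies.

If $n^{-4/5}<\delta<4\tau$, we use Proposition 2.3 with $k=\lceil np\rceil$, $t=\lceil7sn\Delta(\delta)\rceil$ and $\rho=\delta/4$. The set $T$ contains $B'\cap S(7s\Delta(\delta))$, and in particular $\hat y$. By (4),

$$\chi\le\frac{Cs^2n\Delta(\delta)^2\log n}{a\delta}\le Cs^8\kappa\Big(\frac\varepsilon\gamma\Big)^2\log^2n+\Pi n^{0.02}\Big(\delta+\frac1{n\delta}\Big)\le Cc_0^2\Big(\frac{\beta}{s\log n}\Big)^3+n^{-0.17}.$$

If $X\le1$ for all coordinates, then $\operatorname{diam}T\le\delta/4$. There are $s$ coordinates and at most $2\log n$ scales. For small $c_0$, the total failure probability is at most $\beta/2$.

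(ii) Fix the index of a sample point $z$, and fix coordinates $i\ne j$. Apply Proposition 2.3 to the other $n-1$ points with $k=\lceil np\rceil$, $t=1$ and $\rho=n^{-4/5}$. The resulting set $T$ contains $\hat y$.

Let $U$ be the $\rho$-neighbourhood of the intervals counted by $X$ for coordinate $i$. It is independent of $z$ and has expected length at most $6\rho$. If $z$ violates (ii) with these coordinates, then $z$ lies below the upper corner of $B$, $z_i\in U$, and $|z_j-y_j^*|\le2n^{-0.24}$. Since $\partial_i\partial_jF\le\Lambda$ on $B$, this has probability at most $24\Lambda n^{-1.04}$. The sum over all choices is at most $24\Lambda s^2n^{-0.04}\le\beta/4$.

Together with Lemma 2.1 this proves the theorem. □

## 3 Exact solution in polynomial time

We now add two structural conditions on the true program.

**(A3)** $g(y)=\sum_{i=2}^sg_i(y_{i-1},y_i)$, where each $g_i$ is convex and lower semicontinuous with bounded domain.

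**(A4)** For each $m<s$, the matrix $(\partial_i\partial_jF(y^*))_{i\le m<j}$ differs entrywise by at most $\varepsilon$ from a matrix of rank at most $r$.

Condition (A3) admits convex costs and bounds for the levels $y_i$ and for the changes $y_i-y_{i-1}$, as in dispatch with ramping restrictions.

By a *step* we mean an arithmetic operation, a comparison, an evaluation of some $g_i$, or the solution of one of the deterministic convex programs in Lemma 3.2. For polyhedral $g_i$, or quadratic $g_i$ on polygons, these are linear or convex quadratic programs.

Let a point $y^0$ with $\|y^0-y^*\|\le\delta_0$ be given. It may depend on the sample. In Sections 3.1 and 3.2 we assume that (3) holds.

### 3.1 A local model

Let $H_{ij}$, $i<j$, be the mixed second difference of $F_n$ at $y^0$ with increment $\delta_0$ in the coordinates $i$ and $j$, divided by $\delta_0^2$. The same quotient for $F$ is an average of $\partial_i\partial_jF$. Hence

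$$|H_{ij}-\partial_i\partial_jF(y^*)|\le4\alpha\delta_0^{-2}+2s\Lambda\delta_0\le\varepsilon.\tag{5}$$

For a cube $Q=\ell+[0,\delta]^s$ and $y=\ell+h\in Q$ define

$$G_Q(y)=F_n(\ell)+\sum_i\big(F_n(\ell+h_ie_i)-F_n(\ell)\big)+\sum_{i<j}H_{ij}h_ih_j,$$

where the $e_i$ are the unit vectors.

**Lemma 3.1** *If $\hat y\in Q$ and $\delta\le4\delta_0$, then $Q\subseteq B'$ and $|F_n-G_Q|\le\Delta(\delta)$ on $Q$.*

**Proof:** By Proposition 2.2, all points of $Q$ are within $5\delta_0$ of $y^*$. Let $R=\{z\le y\mid z_i>\ell_i\text{ for at least two }i\}$. Then

$$F_n(y)=F_n(\ell)+\sum_i\big(F_n(\ell+h_ie_i)-F_n(\ell)\big)+\mu_n(R),\tag{6}$$

and the same identity holds for $F$ and $\mu$. Taylor's formula gives

$$\Big|\mu(R)-\sum_{i<j}\partial_i\partial_jF(\ell)h_ih_j\Big|\le\Lambda s^3\delta^3\le\varepsilon s^2\delta^2/25.$$

Moreover, $|\partial_i\partial_jF(\ell)-H_{ij}|\le1.05\,\varepsilon$ by (5). Hence $|\mu(R)-\sum_{i<j}H_{ij}h_ih_j|\le\varepsilon s^2\delta^2$. Finally $\mu(R)\le\Lambda s^2\delta^2$, so (3) bounds $|\mu_n(R)-\mu(R)|$ by $\Pi(\delta n^{-1/2}+n^{-1})$. □

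### 3.2 Dynamic programming

First the program is made finite by a regeneration argument, as used in lot sizing [7].

**Lemma 3.2** *In $n^C$ steps one can compute sets $Y_i$ with at most $Cs^2n^2$ elements such that $\hat y_i\in Y_i$ for all $i$.*

**Proof:** Call $i$ an anchor if $\hat y_i$ is the $i$-th coordinate of a sample point. Consider a maximal run of consecutive indices which are not anchors. Small changes of these coordinates do not alter $F_n(\hat y)$. So, with the other coordinates fixed, $\hat y$ is locally least for $\prec$.

By convexity it is globally least in these coordinates. Indeed, if $y\prec\hat y$, then all points of the open segment between them precede $\hat y$.

Thus on the run, $\hat y$ is the lexicographically least minimizer of the sum of those $g_i$ which involve the run, with the at most two adjacent anchors fixed. There are at most $s^2n^2$ such convex programs. Let $Y_i$ consist of the $i$-th coordinates of their solutions and of the sample points. □

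Next we minimize over the model, trimming the state space in the manner of [10].

**Lemma 3.3** *Given a cube $Q$ as in Lemma 3.1, a point of $Q\cap S(7s\Delta(\delta))$ can be computed in $n^C(5\Lambda/\varepsilon)^{2r}$ steps.*

**Proof:** Write $\Delta=\Delta(\delta)$. A prefix of length $m$ is a vector $u=(y_1,\dots,y_m)$ with $y_i\in Y_i\cap[\ell_i,\ell_i+\delta]$ and finite cost $c(u)=\sum_{i=2}^mg_i(y_{i-1},y_i)$. Let $v(u)$ be the sum of those terms of $G_Q$ which involve no index greater than $m$, and put

$$f(u)=\Big(\sum_{i\le m}H_{ij}h_i\Big)_{j>m}.$$

For any continuation $w$, the value $G_Q(u,w)$ equals $v(u)+\sum_{j>m}f_j(u)h_j$ plus a function of $w$ alone.

At stage $m$, extend each retained prefix of length $m-1$ in all possible ways. Scan the extensions in increasing lexicographic order of $(c(u),u)$. Discard $u$ if some prefix $u'$ already retained at this stage has the same last coordinate and satisfies

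$$|v(u)-v(u')|\le\Delta,\qquad\|f(u)-f(u')\|\le5s\varepsilon\delta.$$

In that case, for every continuation $w$ with finite cost,

$$(u',w)\preceq(u,w),\qquad|G_Q(u',w)-G_Q(u,w)|\le\Delta+5\varepsilon s^2\delta^2\le6\Delta.$$

We have $G_Q(\hat y)\ge p-\Delta$. By induction on $m$, the final list therefore contains a point $y\preceq\hat y$ with $G_Q(y)\ge p-(6s+1)\Delta$. We return the least point of the list which satisfies this inequality. By Lemma 3.1 it lies in $S(7s\Delta)$.

It remains to bound the lists. The values $v(u)$ lie in $[-1,2]$, which is covered by at most $4n$ intervals of length $\Delta$. Consider the retained prefixes with a given last coordinate and with $v(u)$ in a given interval. Their vectors $f(u)$ have mutual distances greater than $5s\varepsilon\delta$.

By (A4) and (5), each $f(u)$ is within $2s\varepsilon\delta$ of a vector of norm at most $2s\Lambda\delta$ in a fixed subspace of dimension at most $r$. These vectors have mutual distances greater than $s\varepsilon\delta$. Comparing volumes, there are at most $(1+4\Lambda/\varepsilon)^r$ of them. So each list has at most $Cs^2n^3(5\Lambda/\varepsilon)^r$ elements. □

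### 3.3 The main result

**Theorem 3.4** *Assume (A1)–(A4) and (2). There is an algorithm with the following property. Given the sample, the data $g_i,p,\varepsilon,\Lambda$ and a point $y^0$ with $\|y^0-y^*\|\le\delta_0$, it returns, with probability at least $1-\beta$, the exact global solution $\hat y$ of $\mathbf P(\mu_n)$ after at most*

$$n^C(5\Lambda/\varepsilon)^{2r}$$

*steps. The constants $C,c_0,c_1$ are absolute. In particular, for bounded $r$ the number of steps is bounded by a polynomial in $n$ whose degree does not depend on $s$.*

**Proof:** We work on the event of Theorem 2.4. Compute $H$ and the sets $Y_i$. Start with the cube of side $4\delta_0$ centred at $y^0$. It contains $\hat y$ by Proposition 2.2.

Suppose that the current cube contains $\hat y$ and has side $\delta>n^{-4/5}$. Lemma 3.3 yields a point $y$, and $\|y-\hat y\|\le\delta/4$ by Theorem 2.4 (i). Hence the cube of side $\delta/2$ centred at $y$ contains $\hat y$.

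After at most $2\log n$ rounds we reach a cube $Q\ni\hat y$ of side at most $n^{-4/5}$. By Theorem 2.4 (ii), the term $\mu_n(R)$ in (6) vanishes for every $y\in Q$. So $F_n$ is exactly separable on $Q$.

Run the recursion of Lemma 3.3 once more, with $H=0$ and zero tolerances. The lists stay polynomial, since $nv(u)\in\{0,\dots,n\}$. The least point of the final list with $F_n\ge p$ is feasible and does not come after $\hat y$. It therefore equals $\hat y$. □

The algorithm uses neither $\mu$ nor the matrices of low rank in (A4).

## 4 Verifiable conditions

We first derive (A2) from quantitative forms of the hypotheses in [8], Theorem 4.2: the constraint is essential, a Slater point exists, and the distribution function is locally strongly log-concave.

**Proposition 4.1** *Let $p\ge1/2$, let $g$ be convex, and let $F$ be continuous and log-concave. Suppose that $-\log F$ is strongly convex with modulus $\lambda\le1$ on the ball $B^*$ of radius $\rho$ around $y^*$. Suppose also that*

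$$\inf g<\varphi(p-\sigma)\quad\text{and}\quad\varphi(p+\sigma)<\infty\qquad\text{for some }0<\sigma\le\min\{1/4,\lambda\rho^2/100\}.$$

*Then (A2) holds with $\gamma=\lambda/64$ and any $\Lambda\ge1/\sigma$.*

**Proof:** Let $|q-p|+\eta\le\sigma$, and let $y,y'\in D(q,\eta)\cap B^*$ have midpoint $w$. Then $g(w)\le\varphi(q+\eta)$. If $F(w)>q+\eta$, a small move towards a minimizer of $g$ would contradict the definition of $\varphi(q+\eta)$. Hence $F(w)\le q+\eta$, and

$$\frac\lambda8\|y-y'\|^2\le\log\frac{q+\eta}{q-\eta}\le8\eta.$$

In particular $D(p,\sigma)\cap B^*$ has diameter less than $\rho$. As $D(p,\sigma)$ is convex and contains $y^*$, it lies in $B^*$. It also contains all the sets $D(q,\eta)$ in question. □

In the convex case the starting point can be obtained from the sample.

**Proposition 4.2** *Assume (A2) and (2). Let $p\ge1/2$, let $g$ be convex, and let $F$ be log-concave. Suppose further that*

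*(i) $\operatorname{dom}g\subseteq[-\Lambda,\Lambda]^s$ and $|g|\le\Lambda$ on $\operatorname{dom}g$;*

*(ii) $\varphi(p+\eta)\ge\varphi(p)+\eta/\Lambda$ for $0\le\eta\le1/\Lambda$;*

*(iii) $F$ is of class $C^2$ on $\mathbb R^s$, with first and second partial derivatives bounded by $\Lambda$.*

*If (3) holds, a point $y^0$ with $\|y^0-y^*\|\le\delta_0$ can be computed from $\Pi$ evaluations of $F_n$ and $\Pi$ deterministic convex programs.*

**Proof:** Put $\eta=\gamma\delta_0^2/3$. Fix a target value $t$, and start from a minimizer $y$ of $g$. The run fails at once if $g(y)>t$. It succeeds as soon as $F_n(y)\ge p-2\eta$.

Otherwise, divide the segment from $y$ to $\Lambda\mathbf 1$ into $\Pi$ pieces, on each of which $F$ increases by at most $\eta/8$. Let $w$ be the first division point with $F_n(w)\ge p-\eta$. Then $|F(w)-(p-\eta)|\le\eta/4$. Since $w\ge y$ and $F$ is nondecreasing and log-concave,

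$$\langle\nabla F(w),y^*-y\rangle\ge\langle\nabla F(w),y^*-w\rangle\ge F(w)\log\frac{p}{F(w)}\ge\frac\eta2.$$

Difference quotients of $F_n$ with increment $n^{-1/4}$ give a vector $v$ within $\Pi n^{-1/4}$ of $\nabla F(w)$. Thus $\langle v,y^*-y\rangle\ge\eta/4$. Replace $y$ by its Euclidean projection onto

$$\{y'\mid g(y')\le t,\ \langle v,y'-y\rangle\ge\eta/4\}$$

and repeat. If $t\ge\varphi(p)$, this set contains $y^*$. Then the squared Euclidean distance to $y^*$ drops by at least $1/\Pi$, so the run succeeds within $\Pi$ iterations. We declare failure if this number is exceeded or the set is empty.

Bisection over $t\in[-\Lambda,\Lambda]$ yields a point with $F\ge p-3\eta$ and $g\le\varphi(p)+\eta/\Lambda$. By (ii) it lies in $D(p,3\eta)$, and (A2) completes the proof. □

Condition (A4) holds for standard models of dependence in time.

**Proposition 4.3** *Assume (A1).*

*(i) Suppose that the $\xi_i$ are conditionally independent given a Markov chain with $r$ states, the law of $\xi_i$ depending only on $i$ and the $i$-th state. Then (A4) holds. This includes independent components ($r=1$) and mixtures of $r$ product measures.*

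*(ii) Let $\xi$ be nondegenerate normal. Suppose that, for each $m$, the vectors $(\xi_i)_{i\le m}$ and $(\xi_j)_{j>m}$ have at most $q$ nonzero canonical correlations, none exceeding $\varrho<1$. Then (A4) holds with $r=\lceil C(1-\varrho)^{-1}\log(s\Lambda/\varepsilon)\rceil^q$.*

**Proof:** For $i\le m<j$, a mixed second difference of $F$ at $y^*$ has the form $E[u_iv_j]$. Here $u_i$ is an indicator depending on the first $m$ components, and $v_j$ is an indicator depending on the others.

In case (i), conditioning on the $m$-th state shows that $(E[u_iv_j])$ has rank at most $r$. Divide by the squared increment and let it tend to zero.

In case (ii), take the increment $\delta_0$. Mehler's formula gives

$$E[u_iv_j]=\sum_{\nu\in\mathbb N_0^q}\varrho_1^{\nu_1}\cdots\varrho_q^{\nu_q}\,\hat u_i(\nu)\,\hat v_j(\nu),$$

where the $\varrho_l$ are the canonical correlations and the hats denote Hermite coefficients in the canonical variables. The terms with $|\nu|<d$ form a matrix of rank at most $d^q$. The remainder is at most $\varrho^d$, by the inequalities of Cauchy–Schwarz and Bessel. Choose $d$ with $\varrho^d\le\varepsilon\delta_0^2/2$ and argue as in (5). □

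In case (ii), with $q$ and $\varrho$ fixed, Theorem 3.4 gives a quasi-polynomial bound. A stationary autoregression of first order has $q=1$.

For the problem shown to be NP-hard in [13], all constants can be checked when the data are normal.

**Corollary 4.4** *Let $K\ge2$, $c\in[1,K]^s$ and $p\in[1/2,1)$. Let $\mu=N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with eigenvalues at least $1/K$. Assume $n\ge\big(sK/(\beta(1-p))\big)^C$ and one of the following conditions:*

*(i) $\Sigma=I$;*

*(ii) $|\Sigma_{ij}|\le\varrho$ for $i\ne j$, and $1-p\le\big(\beta/(sK\log n)\big)^{C_\varrho}$, where $\varrho\in(0,1)$ and $C_\varrho$ depends on $\varrho$ only.*

*Then, with probability at least $1-\beta$, the program $\min\{\langle c,y\rangle\mid F_n(y)\ge p\}$ is solved exactly by $n^C$ arithmetic operations and convex quadratic programs. Neither $\Sigma$ nor a starting point has to be known.*

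**Proof:** Let $\Phi$ be the standard normal distribution function. For $t=(2\log(2s/(1-p)))^{1/2}$ we have $F(t\mathbf 1)\ge(1+p)/2$. Also, $F(y)\ge1/4$ implies $y>-\mathbf 1$. So, under (3), restricting $y$ to $[-1,sK(t+1)]^s$ changes neither the empirical solution nor the true solutions at levels near $p$. Then (A3) holds, $y^*\ge0$, $F(y^*)=p$, and $\nabla F(y^*)$ is proportional to $c$.

The function $F$ is log-concave [18]. Its derivatives up to order three are bounded by the $L^1$-norms of the corresponding derivatives of the density, hence by $CK^{3/2}$. Since $\partial_iF\le1$, a shift by $-\eta\mathbf 1/s$ shows that $\varphi(p+\eta)\ge\varphi(p)+\eta$.

By Propositions 4.1 and 4.2, it remains to verify (A4) and to bound $\partial_iF$ and $-\nabla^2\log F$ from below at $y^*$. Such bounds persist, up to a factor two, on a ball of inverse polynomial radius.

Put $m=\min_iy_i^*$ and $f=\Phi'(m)$. From $(1-p)/s\le1-\Phi(m)\le1-p$ we obtain

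$$\frac{1-p}{2s}\le f\le(m+1)(1-p),\qquad e^{-m^2}\le C(1-p).$$

(i) Put $\psi=\Phi'/\Phi$. Then $\partial_iF(y^*)=p\psi(y_i^*)$, so $\psi(y_i^*)\ge f/K$ for all $i$. Moreover, $-(\log\Phi)''(y)=\psi(y)(\psi(y)+y)\ge\psi(y)^2$ for $y\ge0$. Condition (A4) holds with $r=1$.

(ii) Let $y_i^*\le m/\sqrt\varrho$ and $j\ne i$. Given $\xi_i=y_i^*$, the variable $\xi_j$ is normal with mean at most $\sqrt\varrho\,m$ and variance in $[1-\varrho^2,1]$. Its conditional density at $y_j^*$ and its conditional probability of exceeding $y_j^*$ are therefore at most

$$\vartheta=(1-\varrho^2)^{-1/2}\exp\big(-(1-\sqrt\varrho)^2m^2/2\big).$$

For large $C_\varrho$, the number $(m+1)\vartheta$ is smaller than any prescribed power of $\beta/(sK\log n)$.

If $y_i^*=m$, it follows that $\partial_iF(y^*)\ge f(1-s\vartheta)\ge f/2$. Thus $f/(2K)\le\partial_jF(y^*)\le\Phi'(y_j^*)\le f$ for all $j$. This gives $(y_j^*)^2\le m^2+2\log(2K)\le m^2/\varrho$. So the preceding estimate applies to every pair, and

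$$0\le\partial_i\partial_jF(y^*)\le f\vartheta\qquad(i\ne j).$$

Now $\partial_iF(y)$ is the product of $\Phi'(y_i)$ and a function of $(y_j-\Sigma_{ij}y_i)_{j\ne i}$. Hence $\sum_j\Sigma_{ij}\partial_i\partial_jF=-y_i\partial_iF$. By diagonal dominance, the eigenvalues of $-\nabla^2F(y^*)$ are at least $f/(4K)$, and so are those of $-\nabla^2\log F(y^*)$.

We may therefore take $\kappa=8K$ and $\gamma=(1-p)/(CsK)$. Then $f\vartheta\le\varepsilon$, and (A4) holds with $r=0$. □

## 5 Hardness for general polyhedral constraints

We now show that (A3) cannot be omitted. The difficulty is that the polytope must be fixed before the sample is drawn. We shall see that a block of coordinates with a common budget behaves like one integer variable on a randomly shifted lattice.

The shifts are handled by a device which Manurangsi [14] used for linear discrepancy. For $x\in\mathbb R^3$ put $\sigma(x)=x_1+x_2+x_3$ and $f_j(x)=\sigma(x)-2x_j$, and let

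$$\Gamma=\{x\in\mathbb R^3\mid|f_j(x)|\le4/3,\ j=1,2,3\}.$$

**Lemma 5.1** *Every translate of $\mathbb Z^3$ contains a point of $\Gamma$ with $\sigma\in[0,2]$, and one with $\sigma\in[-2,0]$. A point of $\Gamma$ within $0.01$ of $(\mathbb Z+\frac12)^3$ is within $0.01$ of $\pm\frac12\mathbf 1$.*

**Proof:** The map $f$ sends $\mathbb Z^3$ onto the integer vectors whose entries have equal parity, and $f_1+f_2+f_3=\sigma$. By symmetry it suffices to find a point with $\sigma\in[0,2]$.

Choose a point with $f\in[-1,1)^3$. Subtracting one from the nonnegative entries and adding one to the negative entries reverses the sign pattern. So, after relabelling, we may assume $0\le f_1\le f_2$. If $\sigma\notin[0,2]$, one of three cases occurs.

- If $\sigma>2$, subtract two from the largest entry.
- If $\sigma<0$ and $f_3\le-2/3$, add two to $f_3$.
- If $\sigma<0$ and $f_3>-2/3$, then $f_1<1/3$. Add $(1,-1,1)$.

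Each case gives the required point.

For the last assertion, let $x'$ be the nearby point of $(\mathbb Z+\frac12)^3$. The numbers $f_j(x')$ lie in $\mathbb Z+\frac12$, have modulus less than $3/2$, and differ by even integers. Hence they all equal $\frac12$ or all equal $-\frac12$, and $x'=\pm\frac12\mathbf 1$. □

In the following theorem, algorithms read the digits of the sample on demand.

**Theorem 5.2** *Fix an integer $c\ge4$. Let $\mu$ be uniform on $[0,1]^s$, $p=1/2$ and $n=s^c$. Consider the programs*

$$\min\{y_1\mid y\in X,\ F_\mu(y)\ge p\},$$

*with $X$ a rational polytope, which satisfy (A1) and (A2) with $\Lambda\le Cs^2$, and (A4) with $r=1$. Suppose that a randomized polynomial-time algorithm returns, for every such $X$ and with probability at least $1/2$, a point within $n^{-2}$ of a solution of $\mathbf P(\mu_n)$. Then NP = RP. This remains true if the algorithm is given a point within $Cs/n$ of $y^*$.*

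**Proof:** We reduce from the NP-complete problem of two-colouring a 3-uniform hypergraph without monochromatic edges [12]. Let the hypergraph have $N$ vertices. By adding isolated vertices we may assume that $N$ is large. "With high probability" refers to $N\to\infty$.

*Step 1: the polytope.* To each vertex assign $N$ triples of variables $x_v$, and add one further variable $x_0$. Replicating vertices to withstand noise is an idea also used in [2]. There are $V=3N^2+1$ variables. We require that

- each triple lies in $\Gamma$;
- $|\sigma+\sigma'+\sigma''|\le4$ for each edge and each choice of one triple at each of its vertices, where $\sigma,\sigma',\sigma''$ are the sums of these triples;
- $\sum_vx_v=0$.

These conditions hold for $x=0$ and imply $|x_v|\le2V$. Put

$$J=V^{10},\quad M=J^3,\quad s=VM+1,\quad b=1-\frac1{4s},\quad\theta=\frac{2Jb}{nM}.$$

Besides $y_1\in[0,1]$, there is for each $v$ a block of $M$ coordinates $y_{vl}=b+\theta h_{vl}$ with $0\le h_{vl}\le2$. Choose $a_v$ independently and uniformly from $\{0,0.01,\dots,0.99\}$, and define

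$$x_v=\sum_{l=1}^Mh_{vl}-\frac J2-a_v.$$

The requirements on $x$ now define the polytope $X$.

Put $\bar y_1=1/(2b^{s-1})\in[1/2,2/3]$. The point $(\bar y_1,b,\dots,b)$ is within $Cs/n$ of $y^*$. On the ball of radius $1/(16s)$ around $y^*$ we have $F(y)=\prod_iy_i$ and $1/4\le\partial_iF\le1$, and $-\log F$ is strongly convex with modulus one. Propositions 4.1 and 4.3 show that the program belongs to the class in the theorem.

*Step 2: the empirical program maximizes a count.* Call $(b,b+2\theta]$ the window. Call a sample point $z$ relevant if $z_1\le\bar y_1$, one of its block coordinates lies in the window, and all other block coordinates are at most $b$. If the former coordinate is $z_{vl}$, we say that $z$ has height $(z_{vl}-b)/\theta$, and that it is captured if $h_{vl}$ is at least this height.

With high probability, the following hold by first moment estimates:

- At most $s$ sample points have a block coordinate in the window. Their expected number is at most $4VJ$.
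- No sample point has two block coordinates in the window. The expected number of exceptions is $O(s^2/n)$.
- No sample point with a block coordinate in the window has $|z_1-\bar y_1|\le n^{-1/3}$. The expected number of exceptions is $O(sn^{-1/3})$.
- No coordinate carries two relevant points. The expected number of exceptions is $O(VJ^2/M)$.

Let $N_0(y_1)$ count the sample points below $(y_1,b,\dots,b)$. It has mean $ny_1b^{s-1}$. By Chebyshev's inequality, with high probability,

$$N_0(\bar y_1-n^{-1/3})<n/2-s,\qquad N_0(\bar y_1+n^{-1/3})\ge n/2.$$

So the optimal $y_1$ is within $n^{-1/3}$ of $\bar y_1$. In this range, $nF_n(y)$ equals $N_0(y_1)$ plus the number of captured points. Almost surely $N_0$ increases by unit jumps. Hence every solution captures the largest number of relevant points that $X$ permits.

*Step 3: a block acts as a shifted integer part.* In a given block, the number of relevant points of height at most $u\le2$ is binomial with mean $Ju$. By Bernstein's inequality, with high probability the $j$-th smallest height is $j/J+O(J^{-2/5})$, for all blocks and all $j\le3J/2$.

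The sum $s_j$ of the $j$ smallest heights is then $j^2/(2J)+O(J^{3/5})$. If $|s_j-J/2|\le3V$, it follows that $j=J+O(J^{3/5})$ and $s_{j+1}-s_j=1+O(J^{-2/5})$. In this range, therefore, $s_j-j$ is constant up to $O(VJ^{-2/5})=O(V^{-3})$.

For given $x_v$, the largest number of points which block $v$ can capture is

$$G_v(x_v)=\max\{j\mid s_j\le J/2+a_v+x_v\}.$$

With $\iota=1/(2V)$ we conclude that

$$\lfloor x_v+w_v-\iota\rfloor\le G_v(x_v)\le\lfloor x_v+w_v+\iota\rfloor\qquad(|x_v|\le2V),\tag{7}$$

where the numbers $w_v-a_v$ depend only on the sample.

Call a triple good if $w_v+\iota\in[0.5,0.51]+\mathbb Z$ for its three indices. Given the sample, the triples are good independently, each with probability at least $10^{-6}$. So with high probability every vertex has more than $200$ good triples.

*Step 4: decoding.* Suppose that the hypergraph has a proper colouring by signs. By Lemma 5.1, choose each triple in $\Gamma$ with $x_v+w_v-\iota\in\mathbb Z$, and with $\sigma$ in $[0,2]$ or $[-2,0]$ according to the sign of its vertex. Choose $x_0$ so that $\sum_vx_v=0$. All requirements of Step 1 hold. By (7), at least $\sum_vw_v-V\iota-1$ points can be captured.

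Now let $x$ belong to any solution of $\mathbf P(\mu_n)$. By Step 2 and the upper bound in (7), the fractional parts of the numbers $x_v+w_v+\iota$ have sum at most $1+2V\iota=2$. At most $200$ of them exceed $0.01$. Hence every vertex has a good triple whose entries are within $0.01$ of $\mathbb Z+\frac12$. By Lemma 5.1, this triple is within $0.01$ of $\pm\frac12\mathbf 1$.

The output of the algorithm determines $x$ up to $Mn^{-2}/\theta=o(1)$. For each vertex, pick a triple whose computed value is within $0.02$ of $\pm\frac12\mathbf 1$, and give the vertex the corresponding sign. The exact triple is within $0.03$ of the same point. A monochromatic edge would give

$$|\sigma+\sigma'+\sigma''|\ge3(1.5-0.09)>4,$$

which is excluded. So a proper colouring is found with probability at least $1/2-o(1)$ whenever one exists. Since colourings can be verified, NP = RP. □

The programs in Theorem 5.2 are convex, have independent components, and satisfy (A1), (A2) and (A4). For large $c$ they also satisfy (2) with $\beta=1/2$ and come with an admissible starting point. The only hypothesis of Theorem 3.4 which they lack is the chain structure.
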